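# The number of limits needed to solve linear and monotone equations in nonreflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many successive norm limits of continuous functions of the data are needed to produce a solution of every solvable problem in a real Banach space $X\neq\{0\}$. For equations $Ax=b$, where $A:X\to\ell_2$ is bounded and both $A$ and $b$ are data, the answer is one if $X$ is reflexive and exactly two if $0<\dim X^{**}/X<\infty$. In all other spaces no countable number suffices. For zeroes of continuous monotone operators, one limit suffices in reflexive spaces and no countable number suffices in any other space. This obstruction already occurs for equations $\nabla f(x)=tg$, with one smooth convex function $f$ and a scalar parameter $t$. The upper bounds are attained by proximal steps. We also show that the convergence theorem stated by Iusem and Resmerita for monotone operators fails in every nonreflexive dual space, and that no Borel method has the property asserted there.

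**Key words:** Proximal point method, regularization, quasi-reflexive space, Baire class, analytic set.

**AMS Subject classification:** 47H05; 47A52; 46B10; 03E15; 90C48.

## 1 Introduction

This paper determines which Banach spaces admit convergent methods for three problems: solving a linear equation, minimizing a smooth convex function, and finding a zero of a continuous monotone operator. We allow any method that obtains its answer from continuous functions of the data by repeated passages to the limit. The least number of limits needed is called the *height* of the problem.

In reflexive spaces one limit is enough, by the regularization scheme of Browder [3]. Iusem and Resmerita [7] carried the proximal point method [16] over to duals of separable spaces, with $\ell_1$, $\ell_\infty$, $L^\infty$ and $BV$ in view. They proved that the weak\* cluster points of their iterates are minimizers when the objective is weak\* lower semicontinuous. For maximal monotone operators of class (NI) they stated a similar result with no weak\* hypothesis on the operator, for regularization parameters tending to zero, and they asked whether bounded parameters would do. We show that no choice of parameters gives this conclusion, and that changing the algorithm does not help.

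Let $Y\subset X^*$ be the space of functionals from which the problems are built. Assume either that $Y=X^*$, or that $X$ is separable and $Y$ is closed and norming. Put $d=\dim(Y^*/X)$. Theorems 4.4 and 5.2 give the following heights, where $\infty$ means that no countable number of limits suffices.

| | $d=0$ | $0<d<\infty$ | $d=\infty$ |
|---|---|---|---|
| Linear equations | 1 | 2 | $\infty$ |
| Monotone equations, or smooth convex minimization | 1 | $\infty$ | $\infty$ |

For instance, consider solvable systems of linear equations in an unknown $x\in\ell_1$, given by bounded operators into $\ell_2$. The height is one if the rows are null sequences, two if they are convergent sequences, and infinite if they are only bounded. It is also infinite for moment problems in $L^1[0,1]$ with continuous test functions. In the infinite cases we construct a one-parameter family of solvable problems for which no Borel function of the parameter gives even the sign of one coordinate of the solutions.

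Two further results describe these phenomena exactly. For $0<d<\infty$, the complexity of deciding solvability of a linear equation determines $d$ (Theorem 4.5). In a nonreflexive space, the values of a prescribed nonzero functional on the solutions of $\nabla f(x)=tg$ can form any analytic subset of $[0,1]\times[-1,1]$ with convex sections (Theorem 5.1).

The link between regularization and the first Baire class is due to Vinokurov [19]. For a *fixed injective* operator on a separable space the inverse is always Borel, and it is of the first class exactly when the range of the adjoint is norming [15]. This holds for all such operators exactly in quasi-reflexive spaces [5]; otherwise arbitrarily high classes occur [14, 17]. Our linear results concern operators that are themselves known only approximately. In that setting one limit fails in nonreflexive quasi-reflexive spaces, and Borel methods fail in the others.

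On the nonlinear side, Kaufman [9] showed that every separable nonreflexive space has an equivalent norm whose norm-attaining functionals form a non-Borel set. Kurka [11] obtained arbitrarily high Borel classes with strictly convex norms. So it was known that *existence* of a minimizer can be a non-Borel property, and our coding of analytic sets is in the spirit of those works. We are not aware of earlier results that give the table above or Theorems 4.5 and 5.1. The height is a variant of the solvability complexity index [2]. The barriers for finite-dimensional convex problems in [1] concern error control, which we do not require.

Section 2 collects the background. Section 3 deals with proximal steps and a single limit. Section 4 treats linear equations, and Section 5 treats convex functions and monotone operators.

## 2 Preliminaries

Throughout, $X\ne\{0\}$ is a real Banach space, $Y$ is a closed subspace of $X^*$, $\iota:X\to Y^*$ is the evaluation map, and $\mathbb N=\{0,1,\dots\}$. We call $Y$ *norming* if $\iota$ is an isomorphic embedding, and then regard $X$ as a closed subspace of $Y^*$. The pair $(X,Y)$ is *admissible* if $Y=X^*$, or if $X$ is separable and $Y$ is norming. Its *defect* is $d=\dim(Y^*/X)\in\mathbb N\cup\{\infty\}$.

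We consider the following classes of problems.

- $\mathcal L$ consists of the pairs $(A,b)$ with $b\in\ell_2$, $A:X\to\ell_2$ bounded and linear, and $A^*(\ell_2)\subset Y$. It carries the norm topology. The pairs for which $Ax=b$ is solvable form the subset $\mathcal L_0$.
- $\mathcal M_0$ consists of the norm continuous monotone operators $T:X\to Y$ that have a zero. It carries the topology of uniform convergence on bounded sets.

A map from a class of problems into $X$ is of *class* $0$ if it is continuous. For a countable ordinal $\alpha>0$, it is of *class* $\alpha$ if it is a pointwise norm limit of a sequence of maps of smaller classes. The *height* of a class of problems is the least $\alpha$ such that some map of class $\alpha$ assigns a solution to each problem. If there is no such $\alpha$, the height is $\infty$.

The heights of $\mathcal L_0$ and $\mathcal M_0$ are at least one. Indeed, for $0\ne y\in Y$ the equations $\epsilon\langle y,x\rangle=\epsilon$ and $\epsilon\langle y,x\rangle=-\epsilon$ tend to the same trivial equation as $\epsilon\to0$. The same happens with the operators $x\mapsto\epsilon(\langle y,x\rangle\mp1)y$.

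Given a norm $|\cdot|$, put
$$\Delta(z,z')=\tfrac12|z|^2+\tfrac12|z'|^2-\left|\tfrac{z+z'}2\right|^2 .$$
The norm is locally uniformly rotund (LUR) if $\Delta(z,z_n)\to0$ implies $|z_n-z|\to0$.

**Proposition 2.1.**

i) *If $E$ is a Banach space, $\zeta\in E^{**}$ and $F\subset E^*$ is finite, then some $e\in E$ with $\|e\|\le2\|\zeta\|$ agrees with $\zeta$ on $F$. In particular, each $z\in Y^*$ agrees on any finite subset of $Y$ with some $x\in X$ such that $\|x\|\le 2\|z\|$.*

ii) *A dual space that is reflexive or separable has an equivalent weak\* lower semicontinuous LUR norm.*

iii) *If $\dim X^{**}/X<\infty$, then $X$ is the direct sum of a reflexive and a separable closed subspace.*

**Proof:** Item (i) is Helly's theorem [13], combined with the Hahn–Banach theorem. For (ii) see Chapters II and VII of [6], and for (iii) see [18]. □

Let $\mathcal C=\{0,1\}^{\mathbb N}$, and let $\mathrm{Fin}\subset\mathcal C$ be the set of sequences with finitely many ones. A set is of *type* $D_n$ if, for some $F_\sigma$ sets $F_0\supset\dots\supset F_{n-1}$, it consists of the points lying in an odd number of the $F_i$.

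**Proposition 2.2.**

i) *An analytic subset of a Polish space $P$ is the projection of a closed subset of $P\times\mathbb N^{\mathbb N}$. For a Borel set, the projection can be taken injective. An analytic set can also be written as $\bigcup_{\beta\in\mathbb N^{\mathbb N}}\bigcap_{n\ge1}I_{\beta|n}$ with closed sets $I_s$.*

ii) *There are disjoint sets $C_+,C_-\subset[0,1]$ with analytic complements such that no Borel set contains $C_+$ and misses $C_-$.*

iii) *Every $F_\sigma$ subset of $\mathcal C$ is the preimage of $\mathrm{Fin}$ under a continuous map $\mathcal C\to\mathcal C$. The indicator function of $\mathrm{Fin}$ is not a pointwise limit of continuous functions. The types $D_n$ form a strictly increasing sequence of families of subsets of $\mathcal C$.*

**Proof:** See Sections 13, 14, 22–25 and 35.A of [10]. □

Fix $C_\pm$ as in (ii). A family $(S_t)_{t\in[0,1]}$ of nonempty subsets of $X$ is *opaque to* $y\in X^*$ if $y\equiv1$ on $S_t$ for $t\in C_+$ and $y\equiv-1$ on $S_t$ for $t\in C_-$.

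**Proposition 2.3.** *Let $(S_t)$ be opaque to $y$, and let $x_k:[0,1]\to X$ be maps such that the functions $\langle y,x_k(\cdot)\rangle$ are Borel. Then there is $t$ such that, for infinitely many $k$,*
$$|\langle y,x_k(t)-x\rangle|\ge1\qquad\text{for all }x\in S_t .$$
*In particular, a class of problems has height $\infty$ if it contains a continuous curve whose solution sets are opaque to some $y$.*

**Proof:** The set $B$ of those $t$ for which $\langle y,x_k(t)\rangle>0$ for all large $k$ is Borel. Hence there is $t\in C_+\setminus B$ or $t\in C_-\cap B$, and such a $t$ has the stated property. For the last assertion, compose a solution map of class $\alpha$ with the curve, and take every $x_k$ equal to this composition. □

All our lower bounds use the next result. For $Y=X^*$ it is a form of the triangular systems of James [8] and of Davis and Johnson [4].

**Proposition 2.4.** *Let $(X,Y)$ be admissible. Let $N$ be a finite set with at most $d$ elements, or any countable set if $d=\infty$. There are $g_{\nu,i}\in Y$ and $e_{\nu,i}\in X$, for $\nu\in N$ and $i\in\mathbb N$, such that:*

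a) *for each $\nu$, the sequences $(g_{\nu,i})_i$ and $(e_{\nu,i})_i$ are bounded, and $\sup_i\|e_{\nu,i}\|$ is below any prescribed positive number;*

b) *$\langle g_{\nu,i},e_{\mu,j}\rangle$ equals $1$ if $\nu=\mu$ and $i\le j$, and equals $0$ otherwise;*

c) *for each $\nu$ and each $x\in X$, zero is a cluster point of $(\langle g_{\nu,i},x\rangle)_i$.*

**Proof:** A biorthogonal system in $Y^*/X$ gives $z_\nu\in Y^*$ and $\zeta_\nu\in Y^{**}$ such that $\zeta_\nu$ vanishes on $X$ and $\zeta_\nu(z_\mu)=\delta_{\nu\mu}$. These properties persist if an element of $X$ is added to some $z_\mu$.

List the pairs $(\nu,i)$ in a sequence in which $(\nu,i)$ precedes $(\nu,i+1)$. At the step $(\nu,i)$, use Proposition 2.1(i) as follows.

1. If $i=0$, subtract from $z_\nu$ an element of $X$ so that $z_\nu$ vanishes on all the $g$'s chosen earlier. From now on $z_\nu$ is fixed.
2. Choose $g_{\nu,i}\in Y$, of norm at most $2\|\zeta_\nu\|$, that agrees with $\zeta_\nu$ on the earlier $e$'s and on the $z_\mu$ already fixed. If $X$ is separable, require also agreement on the first $i$ terms of a given dense sequence in $X$.
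3. Choose $e_{\nu,i}\in X$, of norm at most $2\|z_\nu\|$, that agrees with $z_\nu$ on all the $g$'s chosen so far.

Then $z_\mu(g_{\nu,i})=\delta_{\nu\mu}$ for all indices. Thus $\langle g_{\nu,i},e_{\mu,j}\rangle$ is $\delta_{\nu\mu}$ if $(\nu,i)$ does not come after $(\mu,j)$, and is $0$ otherwise. This is (b).

If $X$ is separable, then $g_{\nu,i}\to0$ pointwise on $X$, which gives (c). Otherwise $Y=X^*$, and we subtract from each $g_{\nu,i}$ a fixed weak\* cluster point of $(g_{\nu,i})_i$. This cluster point vanishes on every $e_{\mu,j}$, so (b) is preserved and (c) holds. Finally, multiply $(e_{\nu,i})_i$ by a small constant and $(g_{\nu,i})_i$ by its inverse. □

When $N$ has one element we write $g_i,e_i$. We use (c) in this form: if $\langle g_{\nu,i},x\rangle$ is eventually constant in $i$, then the constant is zero.

We often describe linear problems as countable systems $\langle\ell_n(t),x\rangle=b_n(t)$, where $\ell_n(t)\in Y$ and $b_n(t)\in\mathbb R$ depend continuously on a parameter in a compact space. Multiplying the equations by sufficiently small positive weights gives a continuous family $(A_t,b_t)$ in $\mathcal L$, with $A_t$ compact. If $t\in[0,1]$ and the coefficients are $C^\infty$, the weights can be chosen so that the family is $C^\infty$.

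## 3 Proximal steps and weak\* limits

We first recall Algorithm B of [7]. Let
$$J_\varepsilon(x)=\{\xi\in X^*:\tfrac12\|x\|^2+\tfrac12\|\xi\|^2\le\langle\xi,x\rangle+\varepsilon\}.$$
Given positive numbers $\lambda_k$ and $\varepsilon_k$, the algorithm produces pairs $(x_k,\xi_k)$ with
$$\xi_k\in J_{\varepsilon_k}(x_k),\qquad\lambda_k(\xi_k-\xi_{k+1})\in T(x_{k+1}).\tag{1}$$
The gradient of a continuous convex function is of class (NI), so for such $T$ the iterates exist [7, 12].

**Proposition 3.1.** *Let $X$ be nonreflexive and $\theta>0$. There are a compact operator $A:X\to\ell_2$, a vector $b\in A(X)$ and $r>0$ with the following properties. The operator $T(x)=A^*(Ax-b)$ has no zero of norm at most $r$. Every sequence satisfying (1), with $x_0=0$, $\xi_0=0$ and $\sum\varepsilon_k\le\theta$, has $\|x_k\|\le r$ for all $k$, whatever the $\lambda_k>0$.*

**Proof:** Take $g_i,e_i$ from Proposition 2.4 with $\|e_i\|\le1$. For $\kappa>0$ let $Ax=b$ be the system
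$$2^{-j}\langle g_j+\kappa(g_0-g_1),x\rangle=2^{-j},\qquad j\ge1 ,$$
and let $f(x)=\frac12\|Ax-b\|^2$. The point $e_0/\kappa$ is a solution. By (c), every solution satisfies $\langle g_0-g_1,x\rangle=1/\kappa$. On the other hand $f(e_n)=\frac12\sum_{j>n}4^{-j}$ for $n\ge1$, which tends to $0$.

As in [7], define $\beta_k(p)=\frac12\|p\|^2-\frac12\|x_k\|^2-\langle\xi_k,p-x_k\rangle+\varepsilon_k$. The definition of $J_\varepsilon$ gives $\beta_k(p)\ge\frac12(\|\xi_k\|-\|p\|)^2$. Expanding, and using (1) and the convexity of $f$,
$$\beta_{k+1}(p)-\beta_k(p)=\varepsilon_{k+1}-\beta_k(x_{k+1})+\langle\xi_k-\xi_{k+1},p-x_{k+1}\rangle\le\varepsilon_{k+1}+f(p)/\lambda_k .$$
Sum these inequalities up to a fixed $k$, put $p=e_n$ and let $n\to\infty$. This yields $\|\xi_k\|\le1+\sqrt{1+2\theta}$. Since $\|x_k\|\le\|\xi_k\|+\sqrt{2\varepsilon_k}$, we may take $r=1+\sqrt{1+2\theta}+\sqrt{2\theta}$, which does not depend on $\kappa$. For small $\kappa$, every zero of $T$ has norm larger than $r$. □

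In a dual space, these iterates have weak\* cluster points and none of them is a zero. Hence Theorem 4.3 of [7] fails in every nonreflexive dual space. Its proof relies on Proposition 2.2 of [7], which requires passing to a weak\* limit in $\langle Tu,u-x_k\rangle$. That is legitimate when $Tu$ lies in the predual, but not in general. The result of [7] on weak\* lower semicontinuous functions is not affected.

When the values of $T$ do lie in the predual, Browder's argument [3] applies. We include it because we need continuity with respect to the data.

**Proposition 3.2.** *Let $Z=Y^*$ carry an equivalent weak\* lower semicontinuous LUR norm $|\cdot|$. Let $p\in Z$, $h=\frac12|\cdot-p|^2$, and let $T:Z\to Y$ be continuous and monotone.*

i) *For each $\lambda>0$ there is a unique proximal point $x=x_\lambda(T)$ such that*
$$\langle Tx,u-x\rangle+\lambda h(u)-\lambda h(x)\ge0\qquad\text{for all }u\in Z.\tag{2}$$
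*It depends norm continuously on $T$.*

ii) *If $T$ has a zero, then $x_\lambda(T)$ converges in norm, as $\lambda\to0$, to the zero nearest to $p$.*

*If $Y$ is separable, then $Z$ always has an equivalent norm for which (i) and (ii) hold with the weak\* topology in place of the norm topology.*

**Proof:** i) By monotonicity, (2) implies
$$\langle Tu,u-x\rangle+\lambda h(u)-\lambda h(x)\ge0\qquad\text{for all }u.\tag{3}$$
Conversely, (3) implies (2): replace $u$ by $x+s(u-x)$, use the convexity of $h$, divide by $s$ and let $s\downarrow0$. Taking $u=p$ in (3) gives $|x-p|\le2|Tp|_*/\lambda$, where $|\cdot|_*$ is the dual norm.

On each finite-dimensional subspace containing $p$, the restricted problem (2) is a coercive monotone variational inequality. So it has a solution, which obeys the same bound. Since $Tu\in Y$, the left side of (3) is weak\* upper semicontinuous in $x$. Hence a weak\* cluster point of the net of these solutions satisfies (3).

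Let $x,x'$ solve (2) for $T,T'$. Take $u=(x+x')/2$ in both inequalities, add them, and use the monotonicity of $T'$:
$$2\lambda\,\Delta(x-p,x'-p)\le\langle Tx-T'x',x'-x\rangle\le|Tx-T'x|_*\,|x'-x| .$$
Together with the bound on $|x'-p|$, this gives uniqueness and continuity.

ii) The zeroes of $T$ are the solutions of (3) with $\lambda=0$, so they form a weak\* closed convex set. Let $\bar x$ be the one nearest to $p$. Taking $u=\bar x$ in (3) gives $h(x_\lambda)\le h(\bar x)$. By (3), every weak\* cluster point of $x_\lambda$ as $\lambda\to0$ is a zero, and so it equals $\bar x$. Thus $x_\lambda\to\bar x$ weak\*, and $\liminf h((x_\lambda+\bar x)/2)\ge h(\bar x)$. Therefore $\Delta(\bar x-p,x_\lambda-p)\to0$.

For the last assertion, let $(y_i)$ be dense in the unit ball of $Y$ and put $|z|^2=\|z\|^2+\sum2^{-i}\langle y_i,z\rangle^2$. Then $\Delta(z,z')\ge\frac14\sum2^{-i}\langle y_i,z-z'\rangle^2$, and the same proof applies. □

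## 4 Iterated limits for linear equations

In this section $(X,Y)$ is admissible and $Z=Y^*$. For $(A,b)\in\mathcal L$, the adjoint of $A^*:\ell_2\to Y$ is a weak\*-to-weak continuous extension $\bar A:Z\to\ell_2$ of $A$, with the same norm.

Suppose that $d<\infty$. Then $Y=Y_0\oplus Y_1$, where $Z_0=Y_0^*$ is reflexive and contained in $X$, and $Z_1=Y_1^*$ is separable. Indeed, take $Y_0=\{0\}$ if $X$ is separable, and use Proposition 2.1(iii) otherwise. Let $\pi_0,\pi_1$ be the projections of $Z=Z_0\oplus Z_1$.

**Proposition 4.1.** *Let $Z=Z_0\oplus Z_1$ be the dual of $Y_0\oplus Y_1$, with $Z_0$ reflexive and $Z_1$ separable. Consider the pairs $(B,b)$ such that $B:Z\to\ell_2$ is linear and weak\*-to-weak continuous and $V=\{z:Bz=b\}$ is nonempty. There are maps $v_i^k$ into $Z$, norm continuous in $(B,b)$, such that $v_i=\lim_kv_i^k$ exists in norm and belongs to $V$, and $\{\pi_1v_i:i\in\mathbb N\}$ is dense in $\pi_1V$.*

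**Proof:** Give $Z_0$ and $Z_1$ norms as in Proposition 2.1(ii). For $n\ge1$, the norm $|z|_n^2=\frac1n|\pi_0z|^2+|\pi_1z|^2$ is weak\* lower semicontinuous and LUR. Enumerate as $(p_i,n_i)$ the pairs formed by a point of a countable dense subset of $Z_1$ and a positive integer.

Let $v_i^k$ be the proximal point (2) for $T=B^*(B\,\cdot-b)$, with $\lambda=1/k$, center $p_i$ and norm $|\cdot|_{n_i}$. By Proposition 3.2, $v_i$ is the point of $V$ nearest to $p_i$. Hence, for every $v\in V$,
$$|\pi_1v_i-p_i|^2\le n_i^{-1}|\pi_0v|^2+|\pi_1v-p_i|^2 ,$$
and density follows. □

The points $v_i$ solve the extended equation but need not belong to $X$. A second regularization corrects this. Let $q:Z\to E$ be a projection with kernel $X$ onto a $d$-dimensional subspace $E$, and give $E$ a Euclidean norm. Note that $q=q\pi_1$. For $(A,b)\in\mathcal L_0$ and $k,m\ge1$, define $s_{m,k}(A,b)\in X$ as follows.

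**Inner step.** Compute the proximal points $v_i^k$ for $(\bar A,b)$, and define $W_k:\ell_2\to Z$ by
$$W_kc=\sum_{i\ge1}2^{-i}c_i\,\frac{v_i^k-v_0^k}{1+\|v_i^k-v_0^k\|}.$$

**Outer step.** Let $c_{m,k}$ minimize $\|q(v_0^k+W_kc)\|^2+\frac1m\|c\|^2$ over $\ell_2$, and put
$$s_{m,k}=(I-q)(v_0^k+W_kc_{m,k}).$$

**Proposition 4.2.** *If $d<\infty$, the maps $s_{m,k}$ are continuous on $\mathcal L_0$, and $\lim_m\lim_ks_{m,k}(A,b)$ exists in norm and solves $Ax=b$.*

**Proof:** The operator $W_k$ depends continuously, in operator norm, on the sequence $(v_i^k)_i$ in the product topology of $Z^{\mathbb N}$. The outer step is a Tikhonov regularization in Hilbert space, so it is continuous in $(v_0^k,W_k)$. Thus $s_{m,k}$ is continuous, and
$$\lim_ks_{m,k}=(I-q)(v_0+Wc_m),$$
where $W$ and $c_m$ are defined in the same way from $(v_i)$.

The set $v_0+W(\ell_2)$ is contained in $V$ and contains every $v_i$. Its image under $q$ is an affine subspace of $E$, hence closed. By Proposition 4.1 this image equals $q(V)$, and $0\in q(V)$ because $Ax=b$ is solvable in $X$. So the equation $q(v_0+Wc)=0$ is solvable, and $c_m$ converges to its least norm solution $c$. The iterated limit is $v_0+Wc\in V\cap X$. □

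We turn to the lower bounds. Let $d\ge1$ and take $g_j,e_j$ from Proposition 2.4. For $\rho,\sigma,\tau\in\mathcal C$ put $m_j=\sigma_1+\dots+\sigma_j$, and consider the linear system
$$\langle g_j,x\rangle=2^{-m_j}u+j\tau_j(1-u)+2^j\rho_j\quad(j\ge1),\qquad\text{where }u=\langle g_0-g_1,x\rangle .\tag{4}$$
Its coefficients depend continuously on $(\rho,\sigma,\tau)$.

**Proposition 4.3.** *System (4) is solvable if and only if $\rho\in\mathrm{Fin}$ and either $\sigma\notin\mathrm{Fin}$ or $\tau\in\mathrm{Fin}$. It then has a solution in the closed span of the $e_j$. If $\rho=0$ and $\sigma=\tau$, then every solution has $u=0$ when $\tau\in\mathrm{Fin}$, and $u=1$ otherwise.*

**Proof:** Let $x$ be a solution. The left side of (4) is bounded in $j$. Hence $\rho\in\mathrm{Fin}$, and $u=1$ if $\tau\notin\mathrm{Fin}$. In either case the last two terms of (4) vanish for large $j$. If $\sigma\in\mathrm{Fin}$, the right side is then eventually a nonzero constant multiple of $u$, so $u=0$ by (c). This proves necessity and the last assertion.

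Conversely, let $\rho\in\mathrm{Fin}$. Choose $u=0$ if $\tau\in\mathrm{Fin}$, and $u=1$ otherwise; in the latter case $\sigma\notin\mathrm{Fin}$. The right side $c_j$ of (4) then tends to zero, and $\sum|c_j-c_{j+1}|<\infty$. By (b), the point $ue_0+\sum_{j\ge1}(c_j-c_{j+1})e_j$ is a solution. □

**Theorem 4.4.** *Let $(X,Y)$ be admissible with defect $d$. The height of $\mathcal L_0$ is $1$ if $d=0$, it is $2$ if $0<d<\infty$, and it is $\infty$ if $d=\infty$. In the last case there is a $C^\infty$ curve $(A_t,b)$, $t\in[0,1]$, in $\mathcal L_0$, with $A_t$ compact and $b$ fixed, whose solution sets are opaque to some $y\in Y$.*

**Proof:** If $d=0$, then $X=Y^*$ is reflexive or separable. Apply Propositions 2.1(ii) and 3.2 to $T=A^*(A\,\cdot-b)$.

Let $0<d<\infty$. The height is at most $2$ by Proposition 4.2. Take (4) with $\rho=0$ and $\sigma=\tau=t\in\mathcal C$. These systems are all solvable. A solution map of class $1$ would make the indicator function of $\mathcal C\setminus\mathrm{Fin}$ a pointwise limit of continuous functions, which contradicts Proposition 2.2(iii).

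Let $d=\infty$, and let $E_+,E_-\subset[0,1]$ be any analytic sets. Let $N$ be the set of nodes $\nu=(\epsilon,s)$, where $\epsilon\in\{+,-\}$ and $s$ is a finite sequence in $\mathbb N$. Write $\nu i$ for the node obtained by appending $i$ to $s$. By Proposition 2.2(i),
$$E_\epsilon=\bigcup_\beta\bigcap_{n\ge1}I_{(\epsilon,\beta|n)}$$
with closed sets $I_\nu$. Let $\chi_\nu$ be a $C^\infty$ function on $[0,1]$ whose zero set is $I_\nu$.

Apply Proposition 2.4 with $\|e_{(\epsilon,s),i}\|\le2^{-|s|}$, where $|s|$ is the length of $s$. Put $w_\nu(x)=\langle g_{\nu,0},x\rangle$, and consider the system
$$\begin{aligned}
w_{(+,\emptyset)}(x)+w_{(-,\emptyset)}(x)&=1,\\
w_{\nu i}(x)&=\langle g_{\nu,i}-g_{\nu,i+1},x\rangle,\\
\chi_{\nu i}(t)\,w_{\nu i}(x)&=0,
\end{aligned}\qquad(\nu\in N,\ i\in\mathbb N).\tag{5}$$

Suppose that $x$ solves (5) and $w_\nu(x)\ne0$. By (c), the sequence $\langle g_{\nu,i},x\rangle$ is not constant. So $w_{\nu i}(x)\ne0$ for some $i$, and then $t\in I_{\nu i}$. Repeating this argument produces an infinite branch. Hence
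$$w_{(\epsilon,\emptyset)}(x)\ne0\ \Longrightarrow\ t\in E_\epsilon .\tag{6}$$

Conversely, suppose that $t\in I_{(\epsilon,\beta|n)}$ for all $n\ge1$. The series
$$x=\sum_{n\ge0}e_{(\epsilon,\beta|n),\beta(n)}$$
converges absolutely. By (b), $w_\nu(x)$ is $1$ on the nodes $(\epsilon,\beta|n)$ and $0$ on all others, and $x$ solves (5). Thus (5) is solvable exactly when $t\in E_+\cup E_-$.

Now take $E_+=[0,1]\setminus C_-$ and $E_-=[0,1]\setminus C_+$. Since $C_+$ and $C_-$ are disjoint, (5) is solvable for every $t$. By (6) and the first equation of (5), the solution sets are opaque to $y=g_{(+,\emptyset),0}-g_{(-,\emptyset),0}$. Proposition 2.3 completes the proof. □

The height does not distinguish between finite positive defects, but the solvability problem does.

**Theorem 4.5.** *Let $(X,Y)$ be admissible. If $0<d<\infty$, the sets*
$$\{t\in\mathcal C:A_tx=b_t\text{ is solvable in }X\},$$
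*where $t\mapsto(A_t,b_t)\in\mathcal L$ is continuous, are exactly the subsets of $\mathcal C$ of type $D_{2d+1}$. If $d=\infty$, every analytic subset of $\mathcal C$ has this form.*

**Proof:** The last assertion follows from (5) with $E_+=E_-$, after embedding $\mathcal C$ in $[0,1]$. Let $0<d<\infty$.

Given a continuous family, put $V_t=\{(z,s)\in Z\times\mathbb R:\bar A_tz=sb_t\}$. Let $a(t)$ and $c(t)$ be the dimensions of the images of $V_t$ under $(z,s)\mapsto(qz,s)$ and $(z,s)\mapsto qz$, respectively. Then $c\le a\le c+1$ and $c\le d$. The equation is solvable exactly when $V_t$ contains a point with $qz=0$ and $s\neq0$. This means that $a=c+1$, that is, $a+c$ is odd.

Apply Proposition 4.1 on $Z_0\oplus(Z_1\times\mathbb R)$ to the homogeneous equation defining $V_t$. We have $a(t)\ge r$ exactly when some $r$ of the points $v_i(t)$ have linearly independent images, and likewise for $c(t)$. Linear independence is an open condition, and the $v_i$ are pointwise limits of continuous maps. Hence $\{a\ge r\}$ and $\{c\ge r\}$ are $F_\sigma$ sets. So are $F_i=\{a+c>i\}$ for $0\le i\le2d$, and $t$ lies in exactly $a(t)+c(t)$ of them.

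Conversely, let $F_0\supset\dots\supset F_{2d}$ be $F_\sigma$ sets, and let $n(t)$ be the number of them that contain $t$. Choose continuous maps $\phi_i$ with $F_i=\phi_i^{-1}(\mathrm{Fin})$. Apply Proposition 2.4 with $N=\{1,\dots,d\}$. For each $r\in N$ impose (4), built from $(g_{r,j})_j$, with
$$\rho=\phi_0(t),\qquad\sigma=\phi_{2r-1}(t),\qquad\tau=\phi_{2r}(t).$$
By Proposition 4.3, the $r$-th system is unsolvable exactly when $n(t)=0$ or $n(t)=2r$. If all $d$ systems are solvable, the solutions provided by that proposition add up to a common solution, by (b). So the joint system is solvable exactly when $n(t)$ is odd. □

## 5 Iterated limits for convex optimization and for finding zeroes of monotone operators

Linear equations needed infinitely many independent elements of $Y^*/X$ to escape all Borel methods. For convex problems one element is enough, because nonnegative multiples of it cannot cancel. Moreover, the operator can stay fixed while the right-hand side moves along a segment. For $R\subset[0,1]\times[-1,1]$ we write $R_t=\{r:(t,r)\in R\}$.

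**Theorem 5.1.** *Let $Y$ be a separable closed subspace of $X^*$ such that $\iota:X\to Y^*$ is not onto, and let $g,y\in Y$ be linearly independent. For every analytic set $R\subset[0,1]\times[-1,1]$ there is a convex $C^\infty$ function $f:X\to\mathbb R$, whose gradient is Lipschitz and takes values in $Y$, such that the sets $S_t=\{x:\nabla f(x)=tg\}$ satisfy*
$$\{\langle y,x\rangle:x\in S_t\}=\operatorname{conv}R_t\qquad\text{for all }t\in[0,1].\tag{7}$$
*If $Y$ separates the points of $X$, these sets lie in a common ball. If, in addition, $R$ is the graph of a Borel function on $[0,1]$, then $f$ can be chosen so that each of them is a single point.*

**Proof:** We first construct the solution sets and then the function.

*Step 1: the solution sets.* Choose $a,e\in X$ with $\langle g,a\rangle=\langle y,e\rangle=1$ and $\langle g,e\rangle=\langle y,a\rangle=0$. Take $z\in Y^*\setminus\iota X$. After subtracting an element of $\iota X$, we may assume that $z(g)=z(y)=0$. By Proposition 2.1(i) and separability, there is a bounded sequence $(p_j)$ in $\ker g\cap\ker y$ such that $z_j=\iota p_j\to z$ weak\*.

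Put $z_\infty=z$, and let $\bar{\mathbb N}=\mathbb N\cup\{\infty\}$ be the one-point compactification. On the compact metric space $K=[0,1]\times[-1,1]\times\bar{\mathbb N}^{\mathbb N}$ define the weak\* continuous map
$$\Phi(t,r,\beta)=\iota(ta+re)+\sum_{k\ge0}2^{-k-1}z_{\beta(k)} .$$

Let $F$ be a closed subset of $[0,1]\times[-1,1]\times\mathbb N^{\mathbb N}$ that projects onto $R$. Let $M$ be the union of the closure of $F$ in $K$ and the set of all points $(t,0,(\infty,\infty,\dots))$. Then $M$ is compact, and the points of $M$ with no infinite coordinate are exactly those of $F$. Let $M_t$ be the part of $M$ with first coordinate $t$, which is nonempty. Let $\Gamma_t$ be the weak\* closed convex hull of $\Phi(M_t)$.

The elements of $\Gamma_t$ are the barycenters $\int\Phi\,d\mu$ of the probability measures $\mu$ on $M_t$. Such a barycenter equals
$$\iota\Big(ta+\bar re+\sum_{j\in\mathbb N}\omega_jp_j\Big)+\omega_\infty z,\quad\text{where }\ \bar r=\int r\,d\mu,\quad\omega_j=\sum_k2^{-k-1}\mu\{\beta(k)=j\}.\tag{8}$$
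It belongs to $\iota X$ if and only if $\omega_\infty=0$, that is, if and only if $\mu(F)=1$.

In that case $r\in R_t$ almost surely, so $\bar r$ lies in the interval $\operatorname{conv}R_t$. Every point of this interval is obtained from a finitely supported $\mu$. Hence the sets $\iota^{-1}(\Gamma_t)$ satisfy (7), and $g\equiv t$ on $\iota^{-1}(\Gamma_t)$.

If $\iota$ is injective, (8) shows that these sets lie in a common ball. If $R$ is also the graph of a Borel function, choose $F$ so that its projection is injective. Then $F\cap M_t$ is a single point, and so is $\iota^{-1}(\Gamma_t)$.

*Step 2: description by inequalities.* For $v\in Y$, the function $\sigma_v(t)=\max_{M_t}\langle v,\Phi\rangle$ is bounded and upper semicontinuous on $[0,1]$, because $M$ is compact. Fix a countable set of compactly supported $C^\infty$ functions on $\mathbb R$ whose restrictions are dense in $C[0,1]$. Then $\sigma_v$ is the pointwise infimum of the members of this set that majorize it on $[0,1]$.

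Let $(v_i,c_i)_{i\ge1}$ enumerate the pairs formed by an element $v$ of a countable dense subset of $Y$ and such a majorant of $\sigma_v$. By the separation theorem, for $t\in[0,1]$,
$$\Gamma_t=\{\zeta\in Y^*:\zeta(v_i)\le c_i(t)\text{ for all }i\}.\tag{9}$$

*Step 3: the function.* Let $\psi:\mathbb R\to[0,\infty)$ be convex and $C^\infty$, with zero set $(-\infty,0]$, with $0\le\psi'\le1$, and with bounded higher derivatives. Put
$$\theta_i(x)=\psi\big(\langle v_i,x\rangle-c_i(\langle g,x\rangle)\big),\qquad f(x)=\tfrac12\langle g,x\rangle^2+\sum_{i\ge1}\gamma_i\theta_i(x).$$
All derivatives of $\theta_i$ of positive order are bounded on $X$. Let $\kappa_i=\sup|c_i''|$, and choose $\gamma_i>0$ so that
$$\gamma_i\Big(\theta_i(0)+\kappa_i+\max_{1\le m\le i+1}\sup_X\|D^m\theta_i\|\Big)\le2^{-i}.$$
Then $f$ is $C^\infty$ with bounded second derivative. Its gradient lies in $Y$, because $\nabla\theta_i(x)$ is a linear combination of $v_i$ and $g$.

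Let $\psi^*$ be the convex conjugate of $\psi$. For real $u$ and $s$ we have
$$\psi(s-c_i(u))+\tfrac{\kappa_i}2u^2=\sup_{0\le\alpha\le1}\Big\{\alpha s-\psi^*(\alpha)+\tfrac{\kappa_i}2u^2-\alpha c_i(u)\Big\},$$
which is a supremum of convex functions of $(u,s)$. Since $\sum\gamma_i\kappa_i\le1$, the function $f$ is convex.

Consequently $S_t$ is the set of minimizers of
$$f_t(x)=f(x)-t\langle g,x\rangle+\tfrac12t^2=\tfrac12(\langle g,x\rangle-t)^2+\sum_i\gamma_i\theta_i(x)\ \ge0 .$$
We have $\iota(ta)+z\in\Gamma_t$. By (9), $\theta_i(ta+p_j)\to0$ as $j\to\infty$ for each $i$, and dominated convergence gives $f_t(ta+p_j)\to0$. So $\inf f_t=0$, and $S_t$ is the zero set of $f_t$. By (9) again, this zero set is $\iota^{-1}(\Gamma_t)$. □

When $X$ is separable, the theorem cannot be extended to a larger family of sets. Indeed, $\{(t,\langle y,x\rangle):t\in[0,1],\ \nabla f(x)=tg\}$ is always a continuous image of a closed subset of $[0,1]\times X$, and its sections are convex.

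**Theorem 5.2.**

i) *If $(X,Y)$ is admissible, the height of $\mathcal M_0$ is $1$ when $d=0$ and $\infty$ when $d>0$. The same holds for the subclass of gradients of convex $C^\infty$ functions.*

ii) *Let $X$ be nonreflexive and $0\ne y\in X^*$. There are $g\in X^*$ and a convex $C^\infty$ function $f$ with Lipschitz gradient such that the solution sets of $\nabla f(x)=tg$, $t\in[0,1]$, are opaque to $y$.*

iii) *Let $X$ be nonreflexive, and either separable or the dual of a separable space. Let $0\neq y\in X^*$ and let $\varphi:[0,1]\to[-1,1]$ be Borel. There are $g\in X^*$ and a convex $C^\infty$ function $f$ with Lipschitz gradient such that $\nabla f(x)=tg$ has a unique solution $x(t)$ for each $t\in[0,1]$, and $\langle y,x(t)\rangle=\varphi(t)$.*

iv) *Let $Y$ be separable and separate the points of $X$. If $\iota$ is onto, all problems in $\mathcal M_0$ are solved by one weak\* limit of weak\* continuous functions of the data. Otherwise the conclusion of (ii) holds for every nonzero $y\in Y$, with $g$ and the values of $\nabla f$ in $Y$.*

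**Proof:** If $(X,Y)$ is admissible and $d=0$, the height is $1$ by Propositions 2.1(ii) and 3.2. If $\iota$ is bijective, it is an isomorphism, and the last assertion of Proposition 3.2 gives the first part of (iv).

Let $(X,Y)$ be admissible with $d>0$, and take $g_i,e_i$ from Proposition 2.4. Let $Y'$ be any separable closed subspace of $Y$ that contains all the $g_i$. A weak\* cluster point of $(e_j)$ in $(Y')^*$ takes the value $1$ at every $g_i$. By (c), it is not given by a point of $X$. So Theorem 5.1 applies to $Y'$. We may include in $Y'$ any prescribed $y\in Y$, and, in the situation of (iii), a countable set that separates the points of $X$.

For (iii), take $Y=X^*$ and let $R$ be the graph of $\varphi$. For the remaining assertions, use the analytic set
$$R=\big(([0,1]\setminus C_-)\times\{1\}\big)\cup\big(([0,1]\setminus C_+)\times\{-1\}\big).$$
All its sections are nonempty, and $R_t=\{\pm1\}$ for $t\in C_\pm$. By (7), the solution sets of the continuous curve $t\mapsto\nabla f-tg$ are opaque to $y$. Proposition 2.3 gives the assertion on the height. □

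We can now return to the statement of [7] for operators.

**Corollary 5.3.** *Let $X$ be a nonreflexive dual space. There are $g\in X^*$ and a convex $C^\infty$ function $f$ with Lipschitz gradient such that $\nabla f(x)=tg$ is solvable for every $t\in[0,1]$, and the following holds. If $x_k:[0,1]\to X$ are weak\* Borel maps and $(x_k(t))_k$ is bounded for each $t$, then for some $t$ this sequence has a weak\* cluster point that is not a solution.*

**Proof:** Apply Theorem 5.2(ii) with $y$ in the predual. Take a weak\* cluster point of the subsequence given by Proposition 2.3. □

No measurability assumption is needed for methods that work with noisy data. Let $\mathcal R_k$ be arbitrary maps from problems to points of $X$. Along one of the opaque curves above, give $\mathcal R_k$ the problem with parameter $\lfloor kt\rfloor/k$, which is within $O(1/k)$ of the true one. The output is a step function of $t$, so Proposition 2.3 applies. Hence, for some $t$, the distance from the outputs to the solution set does not tend to zero. These problems therefore admit no regularization method in the sense of Tikhonov.

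Uniqueness of the solution does not bound the number of limits either. By Theorem 5.2(iii), one coordinate of the unique solution can be a Borel function of any prescribed Baire class.

Our negative results concern the location of solutions in the worst case. They do not prevent the objective values from converging, and they do not apply to problems built from the predual. Theorem 5.2(iv) explains the hypotheses of the minimization theorem in [7]. Among separable closed spaces $Y$ of functionals that separate points, those for which all smooth convex problems built from $Y$ admit a weak\* convergent method are exactly the preduals of $X$.

## References

[1] Bastounis, A., Hansen, A.C., Vlačić, V.: The extended Smale's 9th problem. arXiv:2110.15734 (2021)

[2] Ben-Artzi, J., Colbrook, M.J., Hansen, A.C., Nevanlinna, O., Seidel, M.: Computing spectra: on the solvability complexity index hierarchy and towers of algorithms. arXiv:1508.03280 (2015)

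[3] Browder, F.E.: Existence and approximation of solutions of nonlinear variational inequalities. Proc. Nat. Acad. Sci. USA 56, 1080-1086 (1966)

[4] Davis, W.J., Johnson, W.B.: Basic sequences and norming subspaces in non-quasi-reflexive Banach spaces. Israel J. Math. 14, 353-367 (1973)

[5] Davis, W.J., Lindenstrauss, J.: On total nonnorming subspaces. Proc. Amer. Math. Soc. 31, 109-111 (1972)

[6] Deville, R., Godefroy, G., Zizler, V.: Smoothness and Renormings in Banach Spaces. Longman, Harlow (1993)

[7] Iusem, A.N., Resmerita, E.: A proximal point method in nonreflexive Banach spaces. Set-Valued Var. Anal. 18, 109-120 (2010). Statements are quoted from the preprint of September 22, 2009.

[8] James, R.C.: Weak compactness and reflexivity. Israel J. Math. 2, 101-119 (1964)

[9] Kaufman, R.: Topics on analytic sets. Fund. Math. 139, 215-229 (1991)

[10] Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)

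[11] Kurka, O.: Structure of the set of norm-attaining functionals on strictly convex spaces. Canad. Math. Bull. 54, 302-310 (2011)

[12] Marques Alves, M., Svaiter, B.F.: On the surjectivity properties of perturbations of maximal monotone operators in non-reflexive Banach spaces. arXiv:0805.4609 (2008)

[13] Megginson, R.E.: An Introduction to Banach Space Theory. Springer, New York (1998)

[14] Ostrovskii, M.I.: Weak\* sequential closures in Banach space theory and their applications. In: General Topology in Banach Spaces, 21-34. Nova Science, Huntington (2001)

[15] Petunin, Yu.I., Plichko, A.N.: The Theory of Characteristics of Subspaces and its Applications (in Russian). Vyshcha Shkola, Kiev (1980)

[16] Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. 14, 877-898 (1976)

[17] Saint-Raymond, J.: Espaces à modèle séparable. Ann. Inst. Fourier 26, 211-256 (1976)

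[18] Valdivia, M.: On a class of Banach spaces. Studia Math. 60, 11-13 (1977)

[19] Vinokurov, V.A.: On the notion of regularizability of discontinuous mappings (in Russian). Zh. Vychisl. Mat. Mat. Fiz. 11, 1097-1112 (1971)
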